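\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Prob}{Problem}
\newtheorem{Rem}{Remark}
\newtheorem{Asump}{Assumption}
\newcommand{\w}{\boldsymbol\omega}
\newcommand{\bt}{\boldsymbol\theta}
\newcommand{\x}{\mathbf x}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Federated Learning for Unconstrained and Constrained Nonconvex Optimization via Anchored Mini-batch SSCA: Convergence without Sard or Square-Summability Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cui, Li, and Ye proposed federated learning (FL) algorithms based on mini-batch stochastic successive convex approximation (SSCA). Their theorems state that all limit points are stationary when the stepsize $\gamma_t$ is square summable and negligible relative to the averaging weight $\rho_t$. This paper strengthens and corrects those theorems. First, we let the server add a vanishing quadratic term centered at the initial point. For almost every initial point, we prove that bounded runs almost surely have only stationary limit points. The losses need only have locally Lipschitz gradients, nonconvex constraints are allowed, and no Sard condition is assumed. For monotone stepsizes, square summability is replaced by $\gamma_t\log t\to0$, which is also necessary, and $\gamma_t/\rho_t$ need only be small. For analytic losses and power-law stepsizes, the whole sequence converges. Next, we study the original algorithms with $\rho_t\asymp t^{-a}$, $\gamma_t\asymp t^{-b}$, and $0<a<b\le1$. Stationarity is guaranteed exactly when $a+b>1$ for unconstrained problems, and exactly when $a/2+b>1$ for constrained problems. In particular, the original theorems fail on part of their stated range.
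\end{abstract}

\begin{IEEEkeywords}
Federated learning, nonconvex constraints, stochastic successive convex approximation, almost sure convergence, Sard condition.
\end{IEEEkeywords}

\section{Introduction}

In federated learning (FL), a server trains a model on data that stay with several clients~\cite{McMahan}. The clients hold either different samples (sample-based FL) or different features of the same samples (feature-based FL). Cui, Li, and Ye~\cite{CLY} treated both cases, with and without nonconvex constraints, by stochastic successive convex approximation (SSCA)~\cite{Yang,Liu,Ye}. Their server averages convex approximations of sampled losses with weight $\rho_t$ and moves toward the minimizer of the resulting problem with stepsize $\gamma_t$. Theorems 1--4 of~\cite{CLY} assume $\sum_t\gamma_t^2<\infty$ and $\gamma_t/\rho_t\to0$. They state that limit points are stationary points or, when the slack variables vanish, Karush-Kuhn-Tucker (KKT) points.

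The main step in a result of this kind is to show that the objective values converge. Appendix A of~\cite{CLY} uses this fact without proof. There are two standard ways to obtain it. The first makes the errors in a descent inequality summable. This works for gradient, majorization, and averaged gradient methods with square-summable stepsizes~\cite{BT,Mairal,GRW}. The second only needs the errors to vanish, and it allows $\gamma_t=o(1/\log t)$ for bounded noise. However, it assumes a \emph{Sard condition}: the objective values at stationary points contain no interval~\cite{Benaim,DDKL,BLP}. A Lipschitz gradient does not imply this condition.

With sampled constraints, the errors pass through a nonsmooth penalty and are harder to sum. The closest recent result is that of Choudhary \emph{et al.}~\cite{Ghost}. It uses square-summable stepsizes, a constraint qualification, and unbiased estimates of the exact search direction. It gives one KKT limit point, and it needs the Sard condition to cover all limit points. Another line of work bounds the number of samples needed to produce one approximate KKT point~\cite{CoSTA,Fletcher}. Such bounds do not describe all limit points of a run with a fixed batch size.

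This leaves three questions: 1) whether the Sard condition and square summability can be dropped together, 2) whether the iterates can be made to converge to one point with slowly decaying stepsizes, and 3) for which stepsizes the theorems of~\cite{CLY} hold. Our answers are as follows.

\begin{itemize}
\item We add a vanishing quadratic term, called the anchor, to the server's subproblem. For almost every initial point, we prove almost sure stationarity of all limit points of bounded runs. We need no Sard condition, no square summability, and only a small ratio $\gamma_t/\rho_t$ (Theorem~\ref{thm:main}). Our condition $\gamma_t\log t\to0$ cannot be weakened (Theorem~\ref{thm:nec}). The batch size and the communication load per round are unchanged.
\item For analytic losses, we prove that the anchored iterates converge to a single stationary point, for all stepsize exponents $0<a\le b\le1$ (Theorem~\ref{thm:point}).
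\item We find the exact exponents $a<b$ for which the unmodified algorithms are guaranteed to work (Theorems~\ref{thm:plain} and~\ref{thm:counter}). The counterexamples can have any prescribed finite order of smoothness, and the constrained ones satisfy the Mangasarian-Fromovitz constraint qualification (MFCQ) everywhere.
\end{itemize}

Several ingredients come from earlier work. Vanishing anchors are classical for nonexpansive and convex problems~\cite{Halpern,KWD}. Generic linear perturbations are known to remove degenerate critical points~\cite{DIL}. Level-crossing arguments appear in~\cite{Benaim,DDKL,Ghost}, and Tadi\'c and Doucet~\cite{TD} control biased gradient methods through the measure of near-critical values. Our main step bounds this measure on average over the anchor point, using Minty's change of variables~\cite{Minty}. The bound needs no higher smoothness and is strong enough to let the anchor vanish. The counterexamples use Haj{\l}asz's construction of Whitney functions~\cite{Hajlasz}. Failures of the nonsmooth subgradient method were constructed in~\cite{Rios}.

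\section{System Setting}

There are $N$ samples $\x_1,\dots,\x_N$ and model parameters $\w\in\R^d$. For $m=0,\dots,M$, let $F_m(\w)\triangleq\frac1N\sum_nf_m(\w;\x_n)$. The unconstrained case is $M=0$.

\begin{Prob}[Federated Optimization]\label{prob:orig}
\[
\min_{\w}\ F_0(\w)\quad\text{s.t.}\quad F_m(\w)\le0,\ m=1,\dots,M.
\]
\end{Prob}

Fix a penalty parameter $c>0$. Eliminating the slack variables from the transformed problems of~\cite{CLY} gives the following problem.

\begin{Prob}[Transformed Problem of Problem~\ref{prob:orig}]\label{prob:pen}
\[
\min_{\w}\ \Phi(\w)\triangleq h(F(\w)),\qquad F\triangleq(F_0,\dots,F_M),\qquad h(\mathbf v)\triangleq v_0+c\sum_{m=1}^M\max\{v_m,0\}.
\]
\end{Prob}

We call $\w$ \emph{stationary} if there are $\lambda_m\in[0,c]$ such that
\begin{equation}\label{eq:stat}
\nabla F_0(\w)+\sum_{m=1}^M\lambda_m\nabla F_m(\w)=\mathbf0,\qquad \lambda_m=0\text{ if }F_m(\w)<0,\qquad\lambda_m=c\text{ if }F_m(\w)>0.
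\end{equation}
For $M=0$, this means $\nabla F_0(\w)=\mathbf0$. A feasible stationary point is a KKT point of Problem~\ref{prob:orig}.

Mini-batches have a fixed size $B$ and are drawn uniformly and independently in each round. We describe round $t$ by a probability vector $\boldsymbol\pi_t\in\R^N$. In sample-based FL, $\pi_{t,n}=N_i/(BN)$ if sample $n$ is drawn by client $i$, which holds $N_i$ samples. In feature-based FL, $\pi_{t,n}=1/B$ if sample $n$ is drawn by the server. All other entries are zero. In both cases the $\boldsymbol\pi_t$ are independent with mean $\mathbf1/N$. Our analysis uses nothing else about the sampling, so it covers all four algorithms of~\cite{CLY}.

\begin{Asump}[Losses]\label{as:f}
Each $f_m(\cdot;\x_n)$ is differentiable with a locally Lipschitz gradient.
\end{Asump}

\begin{Asump}[Approximations]\label{as:fbar}
The approximation $\bar f_m(\cdot;\w',\x_n)$ of $f_m(\cdot;\x_n)$ around $\w'$ is convex, differentiable, and measurable in $\w'$. It has the same value and gradient as $f_m(\cdot;\x_n)$ at $\w'$. Uniformly for $\w'$ in any bounded set, its gradient is Lipschitz on bounded sets, and $\bar f_0(\cdot;\w',\x_n)$ is strongly convex.
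\end{Asump}

For $m=0$, matching the value is only a normalization.

\begin{Asump}[Stepsizes]\label{as:step}
The deterministic stepsizes $\rho_t,\gamma_t\in(0,1]$ satisfy $\sum_t\gamma_t=\infty$. The sequence $\rho_t$ is nonincreasing with limit $0$, and $\gamma_t/\rho_t$ is eventually nonincreasing with limit $\kappa\ge0$.
\end{Asump}

We speak of \emph{power-law stepsizes} if, in addition, $\rho_t\asymp t^{-a}$ and $\gamma_t\asymp t^{-b}$ with $0<a\le b\le1$.

\section{Federated Learning with an Anchor}

\subsection{Algorithm Description}

As in~\cite{CLY}, the server starts from $\bar F^{(0)}_m=0$ and maintains
\begin{equation}\label{eq:Fbar}
\bar F_m^{(t)}(\w)=(1-\rho_t)\bar F_m^{(t-1)}(\w)+\rho_t\sum_n\pi_{t,n}\bar f_m(\w;\w_t,\x_n),\qquad m=0,\dots,M.
\end{equation}
The only change is the last term of the following subproblem.

\begin{Prob}[Convex Approximate Problem of Problem~\ref{prob:pen}]\label{prob:sub}
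\[
\bar\w_t\triangleq\arg\min_{\w}\ \Psi_t(\w),\qquad\Psi_t(\w)\triangleq h\big(\bar F^{(t)}(\w)\big)+\frac{r_t}2\|\w-\w_1\|^2.
\]
\end{Prob}

The anchor weights $r_t\in[0,1]$ are deterministic and nonincreasing with limit $0$. Algorithm~\ref{alg} with $r_t\equiv0$ is Algorithms 1--4 of~\cite{CLY}.

\begin{algorithm}[h]
\caption{Anchored Mini-batch SSCA}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{initialize}: the server chooses and stores $\w_1$.
\FOR{$t=1,2,\dots$}
\STATE the server collects the mini-batch approximations around $\w_t$ by the sample-based or feature-based protocol of~\cite{CLY}.
\STATE the server applies \eqref{eq:Fbar} and solves Problem~\ref{prob:sub}.
\STATE the server sets $\w_{t+1}=(1-\gamma_t)\w_t+\gamma_t\bar\w_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The anchor should vanish more slowly than the sampling error. Split the rounds into consecutive \emph{windows} $\mathcal W_1,\mathcal W_2,\dots$, closing each one as soon as its stepsizes $\gamma_t$ sum to at least $1$. Define
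\begin{equation}\label{eq:err}
w_{t,k}\triangleq\rho_k\prod_{j=k+1}^t(1-\rho_j),\quad e_t\triangleq\Big\|\sum_{k\le t}w_{t,k}\boldsymbol\pi_k-\frac{\mathbf1}N\Big\|_1,\quad Y_T\triangleq\sup_n\sum_{t\in\mathcal W_n,\,t\ge T}\gamma_te_t,\quad\eta_T\triangleq\E Y_T.
\end{equation}
These quantities do not depend on the losses or the iterates. We take $r_t$ positive and constant on \emph{epochs} $[T_j,T_{j+1})$, where $1=T_1<T_2<\cdots$, and require
\begin{equation}\label{eq:sched}
\sum_{j}r_{T_j}^{-d}\sqrt{\eta_{T_j}}<\infty.
\end{equation}
One schedule will serve for all power-law stepsizes and all dimensions:
\begin{equation}\label{eq:dyadic}
T_j=2^{j-1},\qquad r_{T_j}=\bar r/\log(j+2),\qquad\text{with any }\bar r\in(0,1].
\end{equation}

For each positive integer $R$, Lemma~\ref{lem:descent} in Appendix A provides a constant $\kappa_R>0$ that does not depend on the stepsizes or the anchor. A run is \emph{admissible} if $\sup_t\|\w_t\|\le R$ for some $R$ with $\kappa<\kappa_R$. When $\gamma_t/\rho_t\to0$, as in~\cite{CLY}, admissible simply means bounded. A run is \emph{asymptotically stationary} if $\Phi(\w_t)$ converges and every limit point of $\{\w_t\}$ is stationary.

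\begin{Thm}[Convergence of Algorithm~\ref{alg}]\label{thm:main}
Suppose that Assumptions~\ref{as:f}--\ref{as:step} hold and $\gamma_t\log t\to0$.
i) Schedules satisfying \eqref{eq:sched} exist. For power-law stepsizes, \eqref{eq:dyadic} is one of them.
ii) Fix any such schedule. For Lebesgue-almost every $\w_1$, almost surely, the run is asymptotically stationary if it is admissible.
\end{Thm}
\begin{IEEEproof}See Appendix B.\end{IEEEproof}

It therefore suffices to draw $\w_1$ from any distribution with a density, independently of the mini-batches.

\begin{Thm}[Convergence to a Single Point]\label{thm:point}
Suppose that Assumptions~\ref{as:f}--\ref{as:step} hold and $F_0,\dots,F_M$ are real analytic. Use power-law stepsizes and the schedule \eqref{eq:dyadic}. For Lebesgue-almost every $\w_1$, almost surely, $\w_t$ converges to a stationary point if the run is admissible.
\end{Thm}
\begin{IEEEproof}See Appendix C.\end{IEEEproof}

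\begin{Thm}[Necessity of the Stepsize Condition]\label{thm:nec}
Suppose that Assumption~\ref{as:step} holds and $\gamma_t\log t\not\to0$. Take $d=B=1$, $M=0$, one client with two samples $\xi=\pm1$, and $\bar f_0=f_0=(\omega-\xi)^2/2$. For every initial point and all anchor weights, the iterates are bounded and almost surely have a nonstationary limit point.
\end{Thm}
\begin{IEEEproof}See Appendix D.\end{IEEEproof}

\begin{Rem}[KKT Points]\label{rem:kkt}
Suppose that at each point of the ball $\|\w\|\le R$, some direction has a negative inner product with $\nabla F_m$ for all $m\ge1$ with $F_m\ge0$ (extended MFCQ). Then, for all large $c$, every stationary point in the ball is a KKT point of Problem~\ref{prob:orig}. The argument is standard. Otherwise, take infeasible stationary points with $c\to\infty$, divide \eqref{eq:stat} by $c$, and pass to a limit. A nontrivial nonnegative combination of those gradients then vanishes, which is impossible. Some such hypothesis is also needed in part ii) of~\cite[Theorems 2 and 4]{CLY}, as $F_1\equiv1$ shows.
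\end{Rem}

\subsection{Security Analysis}

The anchor involves only $\w_1$ and $r_t$, which the server already has. Given $\w_t$ and the mini-batch, each client sends the same message as in~\cite{CLY}. The per-round privacy discussion there thus applies unchanged, and we claim no further privacy guarantee.

\subsection{Algorithm Example}

Let $M=0$ and $\rho_1=1$, and let $\bar f_0$ be the linearization of $f_0$ plus $\tau\|\w-\w'\|^2$. Problem~\ref{prob:sub} then has the solution
\[
\bar\w_t=\frac{r_t\w_1-\hat{\mathbf f}_t}{2\tau+r_t},\qquad\hat{\mathbf f}_t=(1-\rho_t)\hat{\mathbf f}_{t-1}+\rho_t\Big(\sum_n\pi_{t,n}\nabla f_0(\w_t;\x_n)-2\tau\w_t\Big).
\]
This is the momentum method of~\cite{CLY} with weight decay toward the initial model. It costs the server $O(d)$ extra operations per round.

\section{Federated Learning without an Anchor}

We now set $r_t\equiv0$ and return to the algorithms of~\cite{CLY}.

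\begin{Thm}[Sufficient Conditions]\label{thm:plain}
Suppose that Assumptions~\ref{as:f}--\ref{as:step} and one of the following conditions hold:
i) $M=0$ and $\sum_t\gamma_t\rho_t<\infty$;
ii) $\sum_t\gamma_t\sqrt{\rho_t}<\infty$;
iii) $\gamma_t\log t\to0$ and all $F_m$ are of class $C^{d+M}$.
Then, for every $\w_1$, almost surely, the run is asymptotically stationary if it is admissible.
\end{Thm}
\begin{IEEEproof}See Appendix B.\end{IEEEproof}

Case iii) follows the usual route through Sard's theorem. The next result shows that i) and ii) are sharp.

\begin{Thm}[Counterexamples]\label{thm:counter}
Let $0<a<b\le1$ and let $s\ge2$ be an integer. Suppose either i) $M=0$ and $a+b\le1$, or ii) $M=2$, $c\ge2$, and $a/2+b\le1$. Then there are $C^s$ losses, approximations, stepsizes $\rho_t\sim t^{-a}$ and $\gamma_t\sim t^{-b}$, and an initial point with the following properties.
\begin{itemize}
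\item Assumptions~\ref{as:f}--\ref{as:step} hold. Every approximation is uniformly strongly convex, is smooth in $\w$ with a uniformly bounded Hessian, and is locally Lipschitz in $(\w,\w')$.
\item The iterates are bounded. In case ii), extended MFCQ holds everywhere, and all slack variables $\max\{\bar F_m^{(t)}(\bar\w_t),0\}$, $m=1,2$, are zero.
\item With probability at least $0.99$, some limit point is neither stationary nor a KKT point.
\end{itemize}
\end{Thm}
\begin{IEEEproof}See Appendix E.\end{IEEEproof}

\begin{Rem}[Comparison with the Theorems of~\cite{CLY}]
The examples have one client, so they are both sample-based and feature-based. When $b>1/2$, they satisfy all hypotheses of~\cite[Theorems 1--4]{CLY}. The pair $(a,b)=(0.3,0.6)$ disproves Theorems 1 and 3 there, and $(a,b)=(0.55,0.7)$ disproves part i) of Theorems 2 and 4. The second pair even satisfies the extra condition $\sum_t\rho_t^2<\infty$ of~\cite{Liu,Ye}. Table~\ref{tab} summarizes the ranges.
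\end{Rem}

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}\hline
&Unconstrained&Constrained\\\hline
Stated in~\cite{CLY}&$b>1/2$&$b>1/2$\\\hline
Exact range without the anchor&$a+b>1$&$a/2+b>1$\\\hline
With the anchor, for almost every $\w_1$&all&all\\\hline
\end{tabular}
\caption{Exponents $0<a<b\le1$ for which bounded runs have only stationary limit points.}\label{tab}
\end{table}

\section{Application Examples}

Section V of~\cite{CLY} trains a swish network with the softmax cross-entropy loss. It either adds $\ell_2$ regularization to the loss or minimizes $\|\w\|^2$ under a bound on the loss. All these functions are analytic. By Theorem~\ref{thm:point}, admissible anchored runs from a random initial model converge to a single stationary model, even if stationary points are not isolated. Under the hypotheses of Remark~\ref{rem:kkt}, the limit is a KKT point. By Theorem~\ref{thm:plain} iii), the counterexamples do not affect these two applications.

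The experiments in~\cite{CLY} use $a=b\in\{0.1,0.3\}$, which violates both $\sum_t\gamma_t^2<\infty$ and $\gamma_t/\rho_t\to0$. Our results cover these exponents when $\gamma_t/\rho_t<\kappa_R$. We have not checked this inequality for the constants used there.

\section{Conclusions}

A vanishing anchor at a generic initial point gives mini-batch SSCA stationary limit points under the weakest possible decay condition on $\gamma_t$, and a single limit for analytic losses. Without the anchor, the guarantee has exact thresholds, which differ for unconstrained and constrained problems. The results are asymptotic and concern bounded runs with monotone stepsizes. The anchor decays slowly, and we claim no complexity bound. The counterexamples use a nonquadratic approximation of the objective, so the thresholds may be lower for particular approximations. Large ratios $\gamma_t/\rho_t$, and sharpness without the anchor when $a=b$, are not settled here.

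\section*{Appendix A: Preliminary Results}

The letter $C$ denotes positive constants that may change from line to line. Set $\iota=2$ if $M=0$ and $\iota=1$ otherwise. Let $P_t\triangleq\prod_{k\le t}(1-\rho_k)=1-\sum_{k\le t}w_{t,k}$ and $X_n\triangleq\sum_{t\in\mathcal W_n}\gamma_te_t$. Note that $e_t\le2$, $Y_T\le4$, $\gamma_t\le C\rho_t$, and $P_t\to0$.

We use McDiarmid's inequality~\cite{McD}. If changing the $k$-th of finitely many independent variables changes $X$ by at most $c_k$, then $\Pr[|X-\E X|\ge v]\le2\exp(-2v^2/\sum_kc_k^2)$.

\begin{Lem}[Sampling Error]\label{lem:noise}
Let Assumption~\ref{as:step} hold.
i) If $\sum_t\gamma_t\rho_t^{\iota/2}<\infty$, then $\sum_t\gamma_te_t^\iota<\infty$ almost surely.
ii) If $\gamma_t\log t\to0$, then $Y_T\to0$ almost surely and $\eta_T\to0$.
iii) For power-law stepsizes, $\eta_T=O(T^{-\zeta})$ for some $\zeta>0$.
\end{Lem}

\begin{IEEEproof}
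Let $A_0=1$ and $A_t=(1-\rho_t)A_{t-1}+\rho_t^{3/2}$. Then $A_t=P_t+\sum_kw_{t,k}\sqrt{\rho_k}\to0$. Monotonicity gives $A_{t-1}\ge\sqrt{\rho_t}$, and hence $A_t^2\ge(1-\rho_t)^2A_{t-1}^2+\rho_t^2$. By induction, $\sum_kw_{t,k}^2\le A_t^2$. Independence then gives
\begin{equation}\label{eq:L2}
(\E e_t^2)^{1/2}\le P_t+\sqrt NA_t\le CA_t.
\end{equation}
Also, $\sum_{t>k}\rho_t\prod_{j=k+1}^{t-1}(1-\rho_j)\le1$ by telescoping. Thus $\sum_t\gamma_tP_t<\infty$. Since $\gamma_t/\rho_t\le C\gamma_k/\rho_k$ for $t\ge k$, we also get
\begin{equation}\label{eq:col}
\sum_{t\ge k}\gamma_tw_{t,k}\le C\gamma_k.
\end{equation}

i) Jensen's inequality gives $A_t^\iota\le P_t+\sum_kw_{t,k}\rho_k^{\iota/2}$. By \eqref{eq:L2} and \eqref{eq:col}, $\E\sum_t\gamma_te_t^\iota<\infty$.

ii) By \eqref{eq:L2}, $\E X_n\to0$. Changing $\boldsymbol\pi_k$ changes $X_n$ by at most $c_k=2\sum_{t\in\mathcal W_n,t\ge k}\gamma_tw_{t,k}$. Here $\sum_kc_k\le4$ and $c_k\le C\gamma_k$. For $t\in\mathcal W_n$, we have $\sum_{n/2<k\le t}\gamma_k\ge n/2-1$, so $\sum_{k\le n/2}w_{t,k}\le Ce^{-n/C}$. Therefore
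\[
\sum_kc_k^2\le Ce^{-n/C}+C\sup_{k>n/2}\gamma_k=o(1/\log n).
\]
McDiarmid's inequality and the Borel-Cantelli lemma give $X_n\to0$ almost surely. Hence $Y_T\to0$, and $\eta_T\to0$ by bounded convergence.

iii) We have $A_t\le\prod_{\sqrt t<k\le t}(1-\rho_k)+\sup_{k>\sqrt t}\sqrt{\rho_k}=O(t^{-2\zeta})$ for some $\zeta>0$. McDiarmid's inequality with $c_k=2w_{t,k}$ gives $\Pr[e_t>Ct^{-\zeta}]\le2\exp(-t^{2\zeta}/C)$. Now use $Y_T\le2\sup_{t\ge T}e_t$ and a union bound.
\end{IEEEproof}

The rest of this appendix is deterministic. Fix $R$ with $\kappa<\kappa_R$ and a run with $\sup_t\|\w_t\|\le R$. Write $\bt=\w_1$, $\Delta_t=\bar\w_t-\w_t$, and
\begin{gather*}
\Phi_{r,\bt}(\w)\triangleq\Phi(\w)+\frac r2\|\w-\bt\|^2,\qquad\ell_t\triangleq\sum_{k<t}w_{t-1,k}\|\w_t-\w_k\|^2,\\
V_t\triangleq\Phi_{r_t,\bt}(\w_t)+\ell_t,\qquad D_t\triangleq\|\Delta_t\|^2+\ell_t.
\end{gather*}
The sequence $V_t$ is bounded. For a constant $L$ chosen below, we measure stationarity by the jointly continuous, nonnegative function
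\[
g_{r,\bt}(\w)\triangleq\Phi_{r,\bt}(\w)-\min_{\|\w'\|\le R+1}\big\{\Phi_{r,\bt}(\w')+L\|\w'-\w\|^2\big\},\qquad\|\w\|\le R.
\]

\begin{Lem}[Descent]\label{lem:descent}
There are $\kappa_R,\mu,L,C>0$, depending only on $R$, $c$, the losses, and the approximations, such that, if $\kappa<\kappa_R$, then for all large $t$,
\begin{align}
V_{t+1}&\le V_t-\frac\mu8\gamma_tD_t+C\gamma_te_t^\iota,\label{eq:descent}\\
g_{r_t,\bt}(\w_t)&\le C\sqrt{D_t+e_t}.\label{eq:gap}
\end{align}
\end{Lem}

\begin{IEEEproof}
Unrolling \eqref{eq:Fbar} gives $\bar F_m^{(t)}=\sum_{k,n}w_{t,k}\pi_{k,n}\bar f_m(\cdot;\w_k,\x_n)$. For $\|\w\|\le R+1$, each $\bar f_m(\w;\w_k,\x_n)$ differs from $f_m(\w;\x_n)$ by at most $C\|\w-\w_k\|^2$, and the gradients differ by at most $C\|\w-\w_k\|$. Since $\sum_{k\le t}w_{t,k}\|\w_t-\w_k\|^2=(1-\rho_t)\ell_t$,
\begin{equation}\label{eq:model}
|\bar F_m^{(t)}(\w)-F_m(\w)|\le C(e_t+\ell_t+\|\w-\w_t\|^2),\qquad\|\nabla\bar F_m^{(t)}(\w_t)-\nabla F_m(\w_t)\|\le C(e_t+\sqrt{\ell_t}).
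\end{equation}
Once $P_t\le1/2$, the function $\Psi_t$ is strongly convex with a fixed modulus $\mu$. Define
\[
\Xi_t\triangleq h\big(F(\w_t)+\nabla F(\w_t)\Delta_t\big)-h\big(F(\w_t)\big)+r_t(\w_t-\bt)^T\Delta_t,
\]
and define $\bar\Xi_t$ in the same way with $\bar F^{(t)}$ in place of $F$. The function $h$ is convex, Lipschitz, and nondecreasing in each argument. Hence
\[
\Phi_{r_t,\bt}(\w_{t+1})-\Phi_{r_t,\bt}(\w_t)\le\gamma_t\Xi_t+C\gamma_t^2\|\Delta_t\|^2,\qquad\bar\Xi_t\le\Psi_t(\bar\w_t)-\Psi_t(\w_t)\le-\frac\mu2\|\Delta_t\|^2.
\]
By \eqref{eq:model}, $|\Xi_t-\bar\Xi_t|\le C(e_t+\sqrt{\ell_t})\|\Delta_t\|+C(e_t+\ell_t)$. The last term is absent if $M=0$, because $h$ is then linear. Young's inequality, $\gamma_t\to0$, and $r_{t+1}\le r_t$ give, for large $t$,
\[
\Phi_{r_{t+1},\bt}(\w_{t+1})-\Phi_{r_t,\bt}(\w_t)\le-\frac\mu4\gamma_t\|\Delta_t\|^2+C_1\gamma_t(\ell_t+e_t^\iota).
\]
Young's inequality also gives
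\[
\ell_{t+1}\le\Big(1+\frac{\rho_t}2\Big)(1-\rho_t)\ell_t+\Big(1+\frac2{\rho_t}\Big)\gamma_t^2\|\Delta_t\|^2\le\Big(1-\frac{\rho_t}2\Big)\ell_t+\frac{3\gamma_t^2}{\rho_t}\|\Delta_t\|^2.
\]
Adding the last two inequalities proves \eqref{eq:descent} with $\kappa_R=\min\{\mu/24,(2C_1+\mu/4)^{-1}\}$.

By \eqref{eq:model}, $\Psi_t$ has a subgradient of norm at most $C$ at $\w_t$. Thus $\Psi_t(\w')\ge\Psi_t(\bar\w_t)\ge\Psi_t(\w_t)-C\|\Delta_t\|$ for all $\w'$. Applying \eqref{eq:model} at $\w'$ and $\w_t$ yields, for a suitable $L$ and all $\|\w'\|\le R+1$,
\[
\Phi_{r_t,\bt}(\w')+L\|\w'-\w_t\|^2\ge\Phi_{r_t,\bt}(\w_t)-C(\|\Delta_t\|+e_t+\ell_t).
\]
Since $e_t$ and $\ell_t$ are bounded, \eqref{eq:gap} follows.
\end{IEEEproof}

Let $\bar D_n\triangleq\sum_{t\in\mathcal W_n}\gamma_tD_t$. The stepsizes in a window sum to a number in $[1,2]$. So we can choose $t_n\in\mathcal W_n$ with
\begin{equation}\label{eq:marker}
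D_{t_n}+e_{t_n}\le\bar D_n+X_n,\qquad\text{and we have}\qquad\sum_{t\in\mathcal W_n}\|\w_{t+1}-\w_t\|\le\sqrt{2\bar D_n}.
\end{equation}

\begin{Lem}\label{lem:crit}
If $X_n\to0$ and $V_t$ converges, then the run is asymptotically stationary.
\end{Lem}

\begin{IEEEproof}
Summing \eqref{eq:descent} over $\mathcal W_n$ gives $\bar D_n\to0$. By \eqref{eq:marker}, $\ell_{t_n}\to0$ and the movement within $\mathcal W_n$ tends to zero. Hence $\Phi(\w_t)\to\lim_tV_t$, and every limit point $\w^\star$ is a limit point of $\{\w_{t_n}\}$. By \eqref{eq:gap}, $g_{0,\bt}(\w^\star)=0$. Thus $\w^\star$ locally minimizes $\Phi+L\|\cdot-\w^\star\|^2$, and all directional derivatives of $\Phi$ at $\w^\star$ are nonnegative. The directional derivative is the support function of the compact convex set of vectors $\nabla F_0+\sum_m\lambda_m\nabla F_m$, with $\lambda_m$ restricted as in \eqref{eq:stat}. This set therefore contains $\mathbf0$.
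\end{IEEEproof}

Define the near-stationary points and a neighborhood of their values by
\[
\mathcal S(r,\bt,\varepsilon)\triangleq\{\w:\|\w\|\le R,\ g_{r,\bt}(\w)\le\varepsilon\},\qquad\mathcal E(r,\bt,\varepsilon)\triangleq\Phi_{r,\bt}\big(\mathcal S(r,\bt,\varepsilon)\big)+[-\varepsilon,\varepsilon].
\]
Both are compact and have closed graphs in their arguments. We write $|\mathcal E|$ for Lebesgue measure.

\begin{Lem}[Total Rise in an Epoch]\label{lem:rise}
Let $T$ be large and let $r_t=r$ on $[T,T')$, where $T'\le\infty$. For all finite $t,t'$ with $T\le t\le t'\le T'$,
\[
V_{t'}-V_t\le\big|\mathcal E(r,\bt,C\sqrt{Y_T})\big|+CY_T.
\]
\end{Lem}

\begin{IEEEproof}
By \eqref{eq:descent}, $V$ rises by at most $CY_T$ over any part of a window after round $T$. This accounts for the at most two incomplete windows in $[t,t')$.

Consider a complete window $\mathcal W_n=[k,k')$ with $V_{k'}>V_k$. Then \eqref{eq:descent} forces $\bar D_n\le CY_T$. By \eqref{eq:marker} and \eqref{eq:gap}, $\ell_{t_n}\le CY_T$ and $\w_{t_n}\in\mathcal S(r,\bt,C\sqrt{Y_T})$. Moreover, $V_{t_n}-CY_T\le V_k<V_{k'}\le V_{t_n}+CY_T$. Since $Y_T\le2\sqrt{Y_T}$, we obtain $[V_k,V_{k'}]\subseteq\mathcal E(r,\bt,C\sqrt{Y_T})$.

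If the complete windows produce a net rise, every level in that rise is crossed upward by one of them. The net rise is therefore at most $|\mathcal E(r,\bt,C\sqrt{Y_T})|$.
\end{IEEEproof}

The next lemma takes the place of the Sard condition.

\begin{Lem}[Average over the Anchor Point]\label{lem:cover}
For $r\in(0,1]$ and $\varepsilon\ge0$ in a bounded range,
\[
\int_{\|\bt\|\le R}|\mathcal E(r,\bt,\varepsilon)|\,d\bt\le C\varepsilon r^{-d}.
\]
Moreover, for each $r\in(0,1]$, the set $\mathcal S(r,\bt,0)$ is finite for almost every $\bt$ with $\|\bt\|\le R$.
\end{Lem}

\begin{IEEEproof}
By monotonicity, we may assume $\varepsilon>0$. Let $\w\in\mathcal S(r,\bt,\varepsilon)$ and $\w'\in\mathcal S(r,\bt',\varepsilon)$. Use each point as the test point in the definition of $g$ for the other, and add the two inequalities. The values of $\Phi$ cancel, leaving
\[
-r(\bt-\bt')^T(\w-\w')\le2L\|\w-\w'\|^2+2\varepsilon.
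\]
Put $\mathbf z=5L\w+r\bt$ and $\mathbf z'=5L\w'+r\bt'$. Expanding $\|\mathbf z-\mathbf z'\|^2$ gives
\begin{equation}\label{eq:minty}
5L^2\|\w-\w'\|^2+r^2\|\bt-\bt'\|^2\le\|\mathbf z-\mathbf z'\|^2+20L\varepsilon.
\end{equation}
Cover the ball $\|\mathbf z\|\le(5L+1)R$ by at most $C\varepsilon^{-d/2}$ closed cubes of diameter $\sqrt\varepsilon$. Let $n(\bt,\varepsilon)$ be the number of cubes that meet $5L\,\mathcal S(r,\bt,\varepsilon)+r\bt$. By \eqref{eq:minty}, the points $\bt$ for which a given cube is counted form a set of diameter at most $C\sqrt\varepsilon/r$. Hence
\[
\int_{\|\bt\|\le R}n(\bt,\varepsilon)\,d\bt\le C\varepsilon^{-d/2}(\sqrt\varepsilon/r)^d=Cr^{-d}.
\]
Now fix $\bt$. Two points of $\mathcal S(r,\bt,\varepsilon)$ that correspond to the same cube are within $C\sqrt\varepsilon$ of each other, by \eqref{eq:minty}. By the definition of $g$, their values of $\Phi_{r,\bt}$ differ by at most $L\|\w-\w'\|^2+\varepsilon\le C\varepsilon$. Thus $|\mathcal E(r,\bt,\varepsilon)|\le C\varepsilon\,n(\bt,\varepsilon)$, which proves the bound.

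If $\mathcal S(r,\bt,0)$ is infinite, then $n(\bt,\varepsilon)\to\infty$ as $\varepsilon\to0$. By Fatou's lemma, this happens only on a null set.
\end{IEEEproof}

\section*{Appendix B: Proofs of Theorem~\ref{thm:main} and Theorem~\ref{thm:plain}}

\emph{Theorem~\ref{thm:main}.} By Lemma~\ref{lem:noise} ii), we can choose $T_j$ with $\eta_{T_j}\le4^{-(d+1)j}$ for $j\ge2$. Then $r_{T_j}=2^{-j}$ satisfies \eqref{eq:sched}. For power-law stepsizes, \eqref{eq:dyadic} satisfies \eqref{eq:sched} by Lemma~\ref{lem:noise} iii). This proves i).

For ii), it suffices to treat one integer $R$ with $\kappa<\kappa_R$. Let
\[
Q_j(\bt)\triangleq\big|\mathcal E(r_{T_j},\bt,C\sqrt{Y_{T_j}})\big|+CY_{T_j}
\]
be the bound of Lemma~\ref{lem:rise} for epoch $j$. The variables $Y_T$ do not depend on $\bt$. Lemma~\ref{lem:cover} and Jensen's inequality therefore give
\[
\E\int_{\|\bt\|\le R}\sum_jQ_j(\bt)\,d\bt\le C\sum_jr_{T_j}^{-d}\sqrt{\eta_{T_j}}<\infty.
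\]
By Tonelli's theorem, for almost every $\bt$, we have $\sum_jQ_j(\bt)<\infty$ almost surely. If the run stays in the ball of radius $R$, then $V_{t'}-V_t\le\sum_{j\ge J}Q_j(\bt)$ for $t'\ge t\ge T_J$ and large $J$. Thus $\limsup_tV_t\le\liminf_tV_t$. Lemma~\ref{lem:noise} ii) and Lemma~\ref{lem:crit} complete the proof.

\emph{Theorem~\ref{thm:plain}.} In cases i) and ii), Lemma~\ref{lem:noise} i) gives $\sum_t\gamma_te_t^\iota<\infty$ almost surely. Then $X_n\to0$, using the Cauchy-Schwarz inequality if $\iota=2$. Also, $V_t$ converges by \eqref{eq:descent}. Lemma~\ref{lem:crit} applies.

In case iii), let $\w^\star$ be stationary, with active constraints $\mathcal A$ and violated constraints $\mathcal V$. Together with its multipliers, it is a critical point of
\[
(\w,(\lambda_m)_{m\in\mathcal A})\mapsto F_0(\w)+c\sum_{m\in\mathcal V}F_m(\w)+\sum_{m\in\mathcal A}\lambda_mF_m(\w),
\]
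and the critical value is $\Phi(\w^\star)$. Sard's theorem says that the critical values of a $C^k$ real function on $\R^k$ form a null set. There are finitely many pairs $(\mathcal A,\mathcal V)$, so $|\mathcal E(0,\bt,0)|=0$. By compactness, $\mathcal E(0,\bt,\varepsilon)$ decreases to this set as $\varepsilon\downarrow0$. Since $Y_T\to0$ almost surely, Lemma~\ref{lem:rise} with $T'=\infty$ shows that $V_t$ converges. Lemma~\ref{lem:crit} applies again.

\section*{Appendix C: Proof of Theorem~\ref{thm:point}}

We use the following facts about globally subanalytic sets and functions~\cite{vdDM}. The class contains analytic functions restricted to closed balls, and it is closed under first-order definitions. Its subsets of $\R$ are finite unions of points and intervals. The finite fibers of a family have bounded cardinality. A function of one variable $r$ is, near $0^+$, either zero or analytic and asymptotic to a nonzero multiple of a power of $r$.

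Fix $R$. By Lemma~\ref{lem:cover}, we may fix $\bt$ such that all sets $\mathcal S(r_{T_j},\bt,0)$ are finite. The function $(r,\w)\mapsto g_{r,\bt}(\w)$ is globally subanalytic. So is the set of $r$ for which $\mathcal S(r,\bt,0)$ is infinite. This set misses a sequence tending to $0$, and hence it misses all small $r>0$. For such $r$, listing the points in lexicographic order gives
\[
\mathcal S(r,\bt,0)=\{\mathbf u_1(r),\dots,\mathbf u_K(r)\}
\]
with distinct, bounded, subanalytic branches $\mathbf u_i$. Each has a limit as $r\downarrow0$. Put $v_i(r)=\Phi_{r,\bt}(\mathbf u_i(r))$. The derivatives of $\mathbf u_i$ and $v_i$ are bounded by a power of $1/r$.

Call a quantity \emph{negligible} if it is $O(r^k)$ for every $k$, where $r$ is the current anchor weight. A difference $v_i-v_{i'}$ or $\mathbf u_i-\mathbf u_{i'}$ is negligible only if it vanishes identically near $0$. For each $k$, the minimum of $g_{r,\bt}$ over points at distance at least $r^k$ from $\mathcal S(r,\bt,0)$ is positive and subanalytic in $r$, whenever such points exist. It is thus at least a power of $r$. Consequently, a point with negligible $g_{r,\bt}$ is at a negligible distance from a branch.

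Let $j=j(n)$ be the epoch in which $\mathcal W_n$ begins. By \eqref{eq:dyadic}, negative powers of $j$ are negligible. Since $\gamma_t\ge1/(Ct)$, a window meets a bounded number of epochs, so $r_t$ changes by $O(1/j)$ on it. Lemma~\ref{lem:noise} iii) gives $\sum_jjY_{T_j}<\infty$, and hence $X_n=O(1/j)$, almost surely. By \eqref{eq:descent}, for large $n$, each of the sequences $V_t$ and $V_t-v_i(r_t)$ rises by at most $j^{-1/2}$ on any part of $\mathcal W_n$. Over the whole window, its increment is at most $j^{-1/2}-\mu\bar D_n/8$.

Call $\mathcal W_n$ \emph{quiet} if $\mu\bar D_n\le16j^{-1/2}$. On any other window, these sequences fall by at least $\mu\bar D_n/16\ge j^{-1/2}$. At least $j/C$ windows begin between epochs $j$ and $2j$, and $V_t$ is bounded. Hence there are infinitely many quiet windows, and $r_t$ changes by a factor $1+o(1)$ between consecutive ones.

In a quiet window, \eqref{eq:marker} and \eqref{eq:gap} show that $\w_{t_n}-\mathbf u_i(r_{t_n})$ and $V_{t_n}-v_i(r_{t_n})$ are negligible for some $i$. Take consecutive quiet windows $n<n'$, with indices $i$ and $i'$. Following $V_t-v_{i'}(r_t)$ from $t_n$ to $t_{n'}$ gives
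\begin{equation}\label{eq:jump}
\frac\mu{16}\sum_{n<k<n'}\bar D_k\le v_i(r_{t_n})-v_{i'}(r_{t_n})+\text{a negligible term}.
\end{equation}
For large $n$, this forces $v_{i'}\le v_i$ near $0$. There are finitely many branches, so eventually $v_{i'}=v_i$ near $0$. Then \eqref{eq:jump} shows that $\bar D_n$ is negligible along all windows, quiet or not.

By \eqref{eq:marker}, every $\w_{t_n}$ is now at a negligible distance from a branch. The iterates and the branches both move by negligible amounts over adjacent windows. The branch index is therefore eventually a constant $i$, and $\w_t\to\lim_{r\downarrow0}\mathbf u_i(r)$. The limit is stationary by Theorem~\ref{thm:main}.

\section*{Appendix D: Proof of Theorem~\ref{thm:nec}}

Let $\xi_t$ be the sample in round $t$, and let $Z_t=\sum_kw_{t,k}\xi_k\in[-1,1]$. Then $\bar\omega_t=(Z_t+r_t\omega_1)/(1-P_t+r_t)=Z_t+o(1)$, so the iterates are bounded. The only stationary point is $0$.

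Since $\gamma_t$ is eventually nonincreasing, there are $\varepsilon>0$ and infinitely many $T$ such that $\gamma_t\ge\varepsilon/\log T$ on $[T/2,T]$. The probability that this interval has no string of $\lfloor\frac12\log_2T\rfloor$ consecutive samples $+1$ is at most $\exp(-\sqrt T/(C\log T))$. So, almost surely, such a string exists for all large $T$. As $\gamma_t\to0$, we can divide it into three consecutive parts, on each of which $\sum\gamma_t\ge\varepsilon/7$.

Suppose that $\omega_t\to0$. Summing $\omega_{t+1}-\omega_t=\gamma_t(Z_t+o(1))$ shows that the $\gamma$-weighted mean of $Z_t$ on each part tends to $0$. Along the string, $1-Z_t=(1-\rho_t)(1-Z_{t-1})$, so $Z_t$ is nondecreasing. Hence $Z_t\ge-o(1)$ at the end of the first part. On the third part, this gives $Z_t\ge1-e^{-\varepsilon/C}-o(1)$, a contradiction.

\section*{Appendix E: Proof of Theorem~\ref{thm:counter}}

The model has blocks $x,y,u,p$, and one more scalar $z$ in case ii). The scalar $u$ records the time, and sampling keeps the scalar $p$ fluctuating. The approximation of the objective turns these fluctuations into a weak force on $x$. This force moves $x$ along a curve on which a function $S$ varies although $\nabla S=\mathbf0$. The variation of $S$ repeatedly drives $y$ from one well to another.

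Let $J_t=t^{-a/2}$ in case i) and $J_t=t^{-a/4}$ in case ii). The hypotheses give $b<1$ and $t^{-(1-b)/2}\le J_t$. We number the rounds from a large integer $t_0$. Set $\gamma_t=t^{-b}$, $\rho_{t_0}=1$, and $\rho_t=t^{-a}$ for $t>t_0$. All $O(\cdot)$ and $o(\cdot)$ estimates refer to $t\to\infty$ and are uniform in $t_0\le t$. There is one client, with two samples $\xi=\pm1$ and $B=1$. In round $t$, write $\av{v_k}=\sum_kw_{t,k}v_k$ and $Z_t=\av{\xi_k}$. The weights sum to one.

\subsection*{1) Construction}

Assouad's theorem~\cite{Assouad} states that a doubling metric space, with its metric raised to a power in $(0,1)$, has a bi-Lipschitz embedding into a Euclidean space. So there is $\Gamma:\R/\mathbb Z\to\R^{d_0}$ with $\|\Gamma(v)-\Gamma(v')\|\asymp\operatorname{dist}(v,v')^{1/(s+1)}$. On its image $\mathcal K$, define $S(\Gamma(v))=\sin2\pi v$. Then $|S(x)-S(x')|\le C\|x-x'\|^{s+1}$.

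By Whitney's extension theorem~\cite[Ch.~VI, Thm.~4]{Stein}, a function on a compact set with this property has a $C^s$ extension whose derivatives of orders $1,\dots,s$ vanish on the set and are Lipschitz. This is the construction of~\cite{Hajlasz}. After smooth truncation, $S$ has compact support and
\[
|S|\le2,\qquad\|\nabla S(x)\|\le C\operatorname{dist}(x,\mathcal K)^s.
\]
Put $H(x,y)=\frac1{20}\big(y^4/4-y^2/2-yS(x)\big)$.

For real $t\ge3$, define a force scale, a tracking radius, and a target by
\[
\beta_t=t^{-(1-b)/2}(\log t)^{-1/4},\qquad\delta_t^s=\beta_t(\log t)^{-1/4},\qquad G_t=\delta_t^{-(s+1)}\int_0^{\delta_t^{s+1}}\Gamma(\log\log t+v)\,dv.
\]
Then $\beta_t=o(J_t)$, $\delta_t^s=o(\beta_t)$, and $\beta_t/\delta_t=O(t^{-(1-b)/4})$. Also,
\begin{equation}\label{eq:G}
\|G_t-\Gamma(\log\log t)\|\le C\delta_t,\qquad\Big\|\frac{dG_t}{dt}\Big\|\le C\Big(\frac{\delta_t^{-s}}{t\log t}+\frac{\delta_t}t\Big)=o(\gamma_t\beta_t).
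\end{equation}

Next, let $\zeta=(1-b)/(4s)$, $u(t)=t^{-\zeta}$, and $\bar u(t)=u(t)+t^b(u(t+1)-u(t))$. Define $U=0$ on $(-\infty,0]$ and
\begin{equation}\label{eq:clock}
U'(u(t))=u(t)-\bar u(t-1)-t^a\big(\bar u(t)-\bar u(t-1)\big),\qquad t\ge t_0+1.
\end{equation}
The $j$-th derivative of the right side in $t$ is $O(t^{b-1-\zeta-j})$. Its $j$-th derivative in $u$ is therefore $O(t^{b-1-\zeta+j\zeta})$, which tends to $0$ for $j\le s$. Thus $U$ is $C^{s+1}$ at $0$. Extend it smoothly to the right with $|U'|\le1$ and $U'(u(t_0))=u(t_0)-\bar u(t_0)$.

Choose a smooth $\psi:\R\to[0,1]$ that equals $0$ on $[-1,1]$ and $1$ outside $(-2,2)$. Choose a smooth, compactly supported $\varphi:\R^{d_0}\to\R^{d_0}$ that is the identity on the ball of radius $2$. For $u'>0$, put $t=\max\{3,(u')^{-1/\zeta}\}$ and
\[
q(\w;\w')=-\varepsilon\beta_t^2\,\psi\Big(\frac{p-p'}{\beta_t}\Big)\,\varphi\Big(\frac{G_t-x'}{\delta_t}\Big)^T\varphi\Big(\frac{x-x'}{\beta_t}\Big).
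\]
For $u'\le0$, put $q=0$. The function $q(\cdot;\w')$ vanishes near $\w'$. Fix $\varepsilon>0$ so small that $\|\nabla_{\w}q\|\le\beta_t/4$ and $\|\nabla_{\w}^2q\|\le1/2$.

The derivatives of $q$ in $x'$ and $p'$ are bounded. By \eqref{eq:G}, its derivative in $t$ is $O((\beta_t^2+\beta_t/\delta_t)/t)$, while $|dt/du'|=O(t^{1+\zeta})$. The product is bounded, and $q\to0$ uniformly as $u'\downarrow0$. So $q$ is Lipschitz in $(\w,\w')$.

The losses are
\begin{align*}
\text{i)}\quad&f_0=H(x,y)+U(u)+p^2/2-\xi p,\\
\text{ii)}\quad&f_0=H(x,y)+U(u)+p^2/2+z,\qquad f_1=\tau U(u)-z+\xi-4p^2,\qquad f_2=\tau U(u)-z,
\end{align*}
where $\tau\in(0,0.01]$ is chosen below. To form $\bar f_0$, keep the terms in $p$, linearize the others, and add $\frac12\|(x,y,u)-(x',y',u')\|^2+q$. In case ii), also add $\frac\tau2(z-z')^2$. Let $\bar f_1$ and $\bar f_2$ be the linearizations plus $\frac\tau2\|\w-\w'\|^2$. These approximations have the stated regularity. Extended MFCQ holds because $\partial_zF_1=\partial_zF_2=-1$. The run starts at $x=G_{t_0}$, $y=z=0$, $u=u(t_0)$, and $p=J_{t_0}$.

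\subsection*{2) The Sampling Event}

Divide the rounds into consecutive \emph{stages}, where a stage beginning at $t$ has length $\lceil t^{(a+b)/2}\rceil$. The stepsizes $\gamma_k$ in a stage sum to $\sigma\sim t^{-(b-a)/2}$. Call $k\le t$ \emph{recent} if it lies in the stage of $t$ or the preceding one. Recent rounds satisfy $k/t=1+o(1)$. The other rounds have total weight at most $\exp(-t^{(b-a)/2}/2)$. Their contributions to averages of bounded quantities are absorbed in the error terms below.

Let $\Omega$ be the following event. In every stage after the first, $|Z_t|\le t^{-a/2}\log t$ throughout, and each of
\begin{equation}\label{eq:signs}
Z_t\ge t^{-a/2}/2,\qquad Z_t\le-t^{-a/2}/2
\end{equation}
holds in at least one fifth of the rounds. We show that $\Pr[\Omega]\to1$ as $t_0\to\infty$.

After the first stage, $\sum_kw_{t,k}^2=(\frac12+o(1))t^{-a}$ and $\max_kw_{t,k}=O(t^{-a})$. The bound on $|Z_t|$ thus fails with probability at most $2\exp(-(\log t)^2/C)$. By the Berry-Esseen theorem, $t^{a/2}Z_t$ tends in law to $\mathcal N(0,1/2)$, which gives mass more than $0.23$ to $[1/2,\infty)$. Choose a Lipschitz $\chi$ with $0\le\chi\le\mathbf1_{[1/2,\infty)}$ whose mean under this law exceeds $0.22$.

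Consider the average of $\chi(t^{a/2}Z_t)$ over a stage of length $n$. Changing $\xi_k$ changes it by at most $c_k=Ct^{a/2}n^{-1}\sum_{t'}w_{t',k}$, with $t'$ ranging over the stage. These inner sums are bounded and add up to $n$. Hence $\sum_kc_k^2\le Ct^a/n$, and the average is below $1/5$ with probability at most $2\exp(-t^{(b-a)/2}/C)$. The same holds for $-Z_t$. All these probabilities are summable, so $\Pr[\Omega]\ge0.99$ for large $t_0$.

\subsection*{3) Bounds for Every Realization}

In case ii), first take $c=2$. Let $\lambda_1,\lambda_2\in[0,2]$ be multipliers of the subproblem in round $t$, and let $\Lambda=\lambda_1+\lambda_2$ and $\alpha=1/(1+\tau\Lambda)\in[1/2,1]$. In case i), let $\alpha=1$. The optimality conditions give
\begin{equation}\label{eq:xy}
\bar x_t=\av{x_k-\alpha\nabla_xH(x_k,y_k)-\alpha\nabla_xq(\bar\w_t;\w_k)},\quad\bar y_t=\av{y_k-\alpha\partial_yH(x_k,y_k)},\quad\bar u_t=\av{u_k-U'(u_k)}.
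\end{equation}
By \eqref{eq:clock} and induction, $\bar u_t=\bar u(t)$ and $u_t=t^{-\zeta}$. So $q(\cdot;\w_k)$ uses the parameters $\beta_k,\delta_k,G_k$.

The map $y\mapsto y-\alpha\partial_yH$ is increasing on $[-2,2]$ and maps this interval into itself, so $|y_t|,|\bar y_t|\le2$. The two gradient terms in $\bar x_t$ are bounded and vanish when $x_k$ is outside a fixed ball. Hence $x_t$ and $\bar x_t$ stay in a larger fixed ball. In case i), $\bar p_t=Z_t+O(\beta_t)$, so $|p_t|\le2$.

In case ii), put $\nu=\tau(\bar z_t-\av{z_k})$. The remaining optimality conditions and the constraint values satisfy
\begin{gather}
(1+\tau\Lambda)\bar p_t=(8\lambda_1+\tau\Lambda)\av{p_k}+O(\beta_t),\qquad\nu=\frac{\Lambda-1}{\Lambda+1},\label{eq:p}\\
\bar F_1^{(t)}(\bar\w_t)-\bar F_2^{(t)}(\bar\w_t)=Z_t+4\av{p_k^2}-8\av{p_k}\bar p_t.\label{eq:diff}
\end{gather}
We prove by induction that $|p_t|\le1$ and $|z_t|\le A$ for a constant $A$. Suppose this holds up to round $t$. Then $|\bar p_t|\le17$, and
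\[
\bar F_m^{(t)}(\bar\w_t)=R_m-\bar z_t+\frac{\nu^2}{2\tau}+\frac\tau2\big(\av{z_k^2}-\av{z_k}^2\big),\qquad m=1,2.
\]
Here $R_m$ collects the terms without $z$, and $|R_m|\le C_0$ with $C_0$ independent of $\tau$, $A$, and $t_0$. Set $A=C_0+1$.

If $\nu\ge0$, then $\Lambda\ge1$, so one constraint value is nonnegative. If $\nu<0$, then $\Lambda<c$, so both are nonpositive. Substituting $\bar z_t=\av{z_k}+\nu/\tau$ gives, in either case,
\[
|\nu|/2\le|\nu-\nu^2/2|\le\tau(C_0+A+A^2).
\]
For small $\tau$, it follows that $\Lambda\in[0.9,1.1]$. Hence both constraint values are nonpositive, and one is zero. The latter gives $|\bar z_t|\le C_0+O(\tau)\le A$ for small $\tau$. We fix such a $\tau$. The slack variables vanish, and the same point and multipliers solve the subproblem for every $c\ge2$.

Suppose now that $|p_t|\ge J_t/30$ and $p_k=(1+o(1))p_t$ for all recent $k$. Then
\begin{equation}\label{eq:ratio}
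-o(1)\le\frac{\bar p_t}{p_t}\le9,\qquad Z_t\le2p_t^2\ \Rightarrow\ \frac{\bar p_t}{p_t}\le0.8,\qquad Z_t\ge100p_t^2\ \Rightarrow\ \frac{\bar p_t}{p_t}\ge7.
\end{equation}
The first statement follows from \eqref{eq:p}. So does the second if $\lambda_1=0$. If $\lambda_1>0$, then \eqref{eq:diff} is nonnegative, and $Z_t\le2p_t^2$ gives $\bar p_t/p_t\le3/4+o(1)$. For the third statement, \eqref{eq:diff} is positive, so $\lambda_2=0$ and $\lambda_1\ge0.9$ in \eqref{eq:p}.

Recent values of $p$ differ by $O(\sigma)$, so \eqref{eq:ratio} applies whenever $|p_t|\ge0.8$. In that case $Z_t\le1\le2p_t^2$, and $|p_{t+1}|\le|p_t|$. Otherwise, $|p_{t+1}|\le0.8+18\gamma_t\le1$. This completes the induction.

\subsection*{4) Fluctuations of $p$}

From now on, we work on $\Omega$. We claim that in every stage from the third on, at least one fifth of the rounds satisfy
\begin{equation}\label{eq:jitter}
|\bar p_t-p_k|\ge2\beta_k\quad\text{for all recent }k.
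\end{equation}

In case i), let $p^\circ$ be the value of $p$ at the start of the preceding stage. Recent rounds satisfy $p_k=(1-o(1))p^\circ+O(\sigma J_t\log t)$, and the last term is $o(J_t)$. If $p^\circ\ge0$, use the rounds with $Z_t\le-J_t/2$. Otherwise, use those with $Z_t\ge J_t/2$. In these rounds, $|\bar p_t-p_k|\ge J_t/3\ge2\beta_k$.

In case ii), we show by induction that $p_t\ge J_t/30$ always, and that $p_t\ge J_t/26$ at the start of each stage. The first bound in \eqref{eq:ratio}, applied to earlier rounds, shows that $p$ changes by a factor $1+O(\sigma)$ over two stages. So \eqref{eq:ratio} continues to apply, and it suffices to check the ends of stages.

A stage starting with $p_t\ge J_t/25$ ends above the required level. Any other stage is not the first and has $p_t\le J_t/20$ throughout. By \eqref{eq:signs}, one fifth of its rounds have $Z_t\ge J_t^2/2\ge100p_t^2$. By \eqref{eq:ratio}, the increment of $p$ over the stage is at least $(7/5-1-o(1))\sigma p_t>0$. This completes the induction. In the rounds with $Z_t\le0$, we now have $p_k-\bar p_t\ge p_t/10\ge J_t/300\ge2\beta_k$, which proves \eqref{eq:jitter}.

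\subsection*{5) Tracking}

Let $\mathbf v_t=G_t-x_t$. We show by induction that $\|\mathbf v_t\|\le\delta_t$ and $\|\bar x_t-x_t\|\le\beta_t/2$, and that $\|\mathbf v_t\|\le\delta_t/2$ at the start of each stage.

Assume the first bound up to round $t$ and the second before round $t$. For recent $k$, we then have $x_k-x_t=o(\beta_t)$ and $\mathbf v_k-\mathbf v_t=o(\beta_t)$. Also, $\|\nabla_xH(x_k,y_k)\|\le C\delta_k^s=o(\beta_t)$. By \eqref{eq:xy}, $\|\bar x_t-x_t\|\le\beta_t/4+o(\beta_t)\le\beta_t/2$. Both arguments of $\varphi$ in $q(\bar\w_t;\w_k)$ therefore lie in the unit ball for recent $k$. By \eqref{eq:xy} and \eqref{eq:G},
\[
\mathbf v_{t+1}=\Big(1-\varepsilon a_t\frac{\gamma_t\beta_t}{\delta_t}\Big)\mathbf v_t+o(\gamma_t\beta_t),\qquad a_t=\alpha\Big\langle\psi\Big(\frac{\bar p_t-p_k}{\beta_k}\Big)\Big\rangle\in[0,1].
\]
Within a stage, $\|\mathbf v_t\|$ thus grows by at most $o(\delta_t)$. As $\mathbf v_{t_0}=\mathbf0$, this also settles the first two stages.

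In each later stage, \eqref{eq:jitter} gives $a_t\ge1/3$ in one fifth of the rounds. If the stage starts at $t$ with $\|\mathbf v_t\|\le\delta_t/2$, it ends with norm at most
\[
\Big(1-\frac{\varepsilon\sigma\beta_t}{20\delta_t}\Big)\frac{\delta_t}2+o(\sigma\beta_t)\le\frac{\delta_t}2-\frac{\varepsilon\sigma\beta_t}{50}.
\]
Over the stage, $\delta$ decreases by only $O(\sigma\delta_tt^{b-1})=o(\sigma\beta_t)$. This completes the induction. By \eqref{eq:G},
\[
S(x_t)-\sin(2\pi\log\log t)\to0.
\]

\subsection*{6) A Nonstationary Limit Point}

The constraints do not involve $y$, so $\partial_yH=0$ at every stationary or KKT point. Suppose that $\partial_yH$ vanishes at all limit points. Since the run is bounded,
\[
y_t^3-y_t-\sin(2\pi\log\log t)\to0.
\]
For a large integer $n$, consider the rounds with $\log\log t\in[n-1/4,n+1/4]$. On them, the sine increases from $-1+o(1)$ to $1-o(1)$. Hence $y_t$ starts below $-1$ and ends above $1$. As $y_{t+1}-y_t\to0$, it takes a value $-1/2+o(1)$ and later a value $1/2+o(1)$. At these two rounds, $y^3-y$ equals $3/8+o(1)$ and $-3/8+o(1)$, respectively. This contradicts the monotonicity of the sine. So some limit point has $\partial_yH\ne0$, which completes the proof.

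\end{document}
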